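\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=3cm]{geometry}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Unadjusted Langevin at Phase Transitions]{Unadjusted Langevin at Phase Transitions: Selection of the Flattest Phase}
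\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For well-conditioned log-concave targets on a lattice, the bias of the unadjusted Langevin algorithm in a fixed marginal does not grow with the dimension $d$. We ask what the algorithm samples when such a sparse target is instead allowed to have several phases. For ferromagnetic models at any temperature we show that, as $d\to\infty$ and then the step size $h\to0$, it selects the phase in which the mean Laplacian of the potential is smallest, whenever that phase is unique. For two phases we compute the shift of the transition and the exact crossover, which occurs at $h\asymp1/d$. For an explicit smooth model on the square lattice, the bias of one coordinate in large volume is $O(h)$ above the critical temperature, of exact order $h^{1/15}$ at it, and of exact order $\min\{1,hd\}$ below it. In a slowly varying field the bias \emph{localizes}: it is of order one on a fraction of order $h$ of the coordinates. The proofs need no rate of contraction or mixing. They trap the stationary law, in stochastic order, between two Gibbs measures whose forces differ by $O(h^2)$ per coordinate.
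\end{abstract}
\maketitle

\section{Introduction}
Let $\pi\propto\exp(-V)$ be a probability density on $\bR^d$. It is invariant for the diffusion
\[
\dd X_t=-\nabla V(X_t)\,\dd t+\sqrt2\,\dd B_t ,
\]
whose Euler--Maruyama discretization with step $h$ is the unadjusted Langevin algorithm,
\begin{equation}\label{eq:ula}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt{2h}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I)\ \text{i.i.d.}
\end{equation}
We write $P_h$ for the transition kernel of \eqref{eq:ula} and $\pi_h$ for its stationary law.

\subsection{Motivation}
Large physical systems are simulated with a step size that does not depend on their size. Chen, Cheng, Niles-Weed and Weare \cite{CCNW} gave an explanation, which they named \emph{delocalization of bias}. If $V$ is smooth and strongly convex and its interaction graph has polynomial growth, then low-dimensional marginals of $\pi_h$ and $\pi$ are close, almost uniformly in $d$. Their counterexample, a rotated product measure, has dense interactions.

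Physical systems with local interactions also have phase transitions, and locating them is a common purpose of simulation. The first-order formula in \cite[Proposition 3.1]{CCNW} suggests that something different happens there. For fixed $d$ it reads
\begin{equation}\label{eq:first}
\bE_{\pi_h}f-\bE_\pi f=\frac h4\big(\bE_\pi\Delta f-\mathrm{Cov}_\pi(f,\Delta V)\big)+o(h).
\end{equation}
If $\pi$ is a mixture of two phases, one coordinate carries information about the phase of the whole system, and the covariance can be of order $d$. The expansion then says nothing unless $h\ll1/d$. This leads to our question: \emph{when the dimension is large and the step size is small but fixed, which phase does the algorithm sample?}

\subsection{Literature review}
For smooth strongly log-concave targets, Pedrotti and Whalley \cite{PW} proved that $W_2(\pi_h,\pi)$ is at most of order $h\sqrt d$. Lacker and Zhou \cite{LZ} removed the logarithms from the marginal bounds of \cite{CCNW}, treated weak interactions, and replaced convexity by log-Sobolev and conditional transport inequalities. Delocalization has also been proved for kinetic schemes \cite{CCNW2}. Related dimension-free bounds hold for averaged observables \cite{DE} and for ridge-separable models \cite{CPW}, where there is again a dense counterexample. These results need a convexity, contraction or log-Sobolev constant that is uniform in $d$. No such constant exists at a critical point or at phase coexistence.

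The formal approximation
\begin{equation}\label{eq:H}
\pi_h\approx\text{const}\cdot\exp(-V-hH),\qquad H:=\tfrac12\Delta V-\tfrac14|\nabla V|^2,
\end{equation}
is classical in lattice field theory \cite{Bat}. Clark and Kennedy \cite{CK} stress that such expansions are only asymptotic. Their rigorous versions \cite{TT,DF} are for fixed $d$, with constants that depend on the relaxation time. A dependence of phase boundaries on the step size of an inexact algorithm has been observed numerically, for instance in \cite{dFP}. In optimization, discretization is known to favor flat regions \cite{BD}. We know of no earlier theorem that identifies the thermodynamic limit of $\pi_h$ at a phase transition.

Several of our tools are standard. Comparison of order-preserving Markov chains goes back to \cite{KKO}. For \emph{Gibbs} measures, it is well understood that a small perturbation selects the phases that minimize it \cite{Isr} and that the crossover occurs on the scale of the inverse volume \cite{BK}. Our solvable model is a variant of the Hubbard--Stratonovich representation of the Ising model. The difficulty is that \eqref{eq:ula} is in general irreversible and $\pi_h$ has no known local potential. The new step is a version of \eqref{eq:H} that holds uniformly in $d$ at every temperature.

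\subsection{Main results}
We consider sparse potentials that are \emph{ferromagnetic}, meaning that $\partial_i\partial_jV\le0$ for $i\ne j$. They need not be convex.

\subsubsection{Selection of the flattest phase}
A \emph{phase} of a lattice model is a translation-invariant Gibbs measure $\nu$ in infinite volume. Its \emph{magnetization} $\sfm(\nu)$ is the mean of $x_i$, and its \emph{curvature} $\sfK(\nu)$ is the mean of $\partial_i^2V$.

\begin{theorem}[informal]
Let $d\to\infty$ and then $h\to0$. If one phase has smaller curvature than all others, then every fixed marginal of $\pi_h$ converges to that of this phase.

Suppose that exactly two pure phases $\nu_\pm$ coexist. If $hd\to\tau$, the algorithm multiplies the odds of $\nu_+$ against $\nu_-$ by $\exp(-\tau(\sfK(\nu_+)-\sfK(\nu_-))/4)$. If a field $b$ is applied, the target changes phase at $b=0$, while the algorithm does so at
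\begin{equation}\label{eq:cc}
b=\frac h4\,\frac{\sfK(\nu_+)-\sfK(\nu_-)}{\sfm(\nu_+)-\sfm(\nu_-)}+o(h).
\end{equation}
\end{theorem}
Formula \eqref{eq:cc} is a Clausius--Clapeyron relation in which the step size is a thermodynamic variable. The shift vanishes when $x\mapsto-x$ exchanges the two phases, so symmetric test problems hide the effect. The precise statements are Theorems \ref{thm:select} and \ref{thm:two}.

\subsubsection{Positive and negative examples: orders of the bias}
\begin{example}
Section \ref{sec:example} gives a family of smooth potentials on the edges of a two-dimensional torus, indexed by a coupling $J>0$. Each variable interacts with six others. With $J_c$ the critical Ising coupling, the $W_1$ bias of one coordinate behaves as follows for large $d$.
\begin{center}
\begin{tabular}{c|ccc}
 & $J<J_c$ & $J=J_c$ & $J>J_c$\\ \hline
bias & $O(h)$ & $\asymp h^{1/15}$ & $\asymp\min\{1,hd\}$
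\end{tabular}
\end{center}
\end{example}
For $J>J_c$, a \emph{single coordinate} of a local model thus requires $h\ll1/d$. For a well-conditioned log-concave target, $h\ll1/\sqrt d$ suffices for the \emph{entire distribution} \cite{PW}. The failure needs no tuning to coexistence, since in a slowly varying field it occurs along the interface between the phases. It also appears after a number of iterations that does not depend on $d$.

\subsection{Organization of this paper}
Section \ref{sec:main} states the comparison and selection theorems. Section \ref{sec:example} treats the solvable model, and Section \ref{sec:concl} discusses what remains open. Complete proofs are in the appendices.

\subsection{Notations}
Constants $c,C,h_0>0$, and those hidden in $O(\cdot)$ and $\asymp$, do not depend on $d$, $h$ or $x$. Vectors are ordered coordinatewise, and $|x|$ is the Euclidean norm. We write $\mu\st\nu$ if $\bE_\mu f\le\bE_\nu f$ for every bounded increasing Borel function $f$.

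\section{Ferromagnetic Distributions with Sparse Interactions}\label{sec:main}
\subsection{Sparse ferromagnetic models}
Let $G$ be a graph on $\{1,\dots,d\}$. Let $\sfN(i)$ consist of $i$ and its neighbors, and suppose $|\sfN(i)|\le D$.

\begin{assumption}\label{as:V}
The potential $V$ is smooth, and there are $\alpha,M>0$ such that:
\begin{enumerate}
\item[(a)] $\partial_iV$ depends only on $(x_j)_{j\in\sfN(i)}$, $|\partial_iV(0)|\le M$, and all partial derivatives of $V$ of orders $2$ to $5$ are bounded by $M$;
\item[(b)] $\sum_ix_i^l\,\partial_iV(x)\ge\alpha\sum_ix_i^{l+1}-Md$ for $l=1$ and $l=3$;
\item[(c)] $\partial_i\partial_jV\le0$ for $i\ne j$.
\end{enumerate}
\end{assumption}
For instance, one may take $V=\sum_iW(x_i)+\frac J2\sum_{\{i,j\}\in E(G)}(x_i-x_j)^2$ with any $J\ge0$, where $W$ is a positive quadratic plus a smooth function with bounded derivatives of orders $1$ to $5$. These are perturbed free fields as in \cite[Section 2.3]{CCNW}, now allowed to have several wells of any depth.

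\subsection{Comparison bound for unadjusted Langevin}
Put $w_{ij}=(2D)^{-\mathrm{dist}(i,j)}$, so that $w_{ii}=1$ and $\sum_jw_{ij}\le2$. Let
\[
\Lambda_i(x)=\sum_jw_{ij}(1+|x_j|).
\]

\begin{theorem}\label{thm:compare}
Let Assumption \ref{as:V} hold. There are $C,h_0$ depending only on $(\alpha,M,D)$ such that, for $h\le h_0$, the law $\pi_h$ exists, is unique, and satisfies
\[
\mu^-\st\pi_h\st\mu^+,\qquad \mu^\pm\propto\exp(-V-U^\pm).
\]
Here $U^\pm$ are smooth, are invariant under every automorphism of $G$ that preserves $V$, and obey
\begin{equation}\label{eq:U}
|\partial_iU^\pm|\le Ch\Lambda_i,\qquad
|\partial_i(U^\pm-hH)|\le Ch^2\sum_jw_{ij}(1+x_j^2),
\end{equation}
with $H$ as in \eqref{eq:H}.
\end{theorem}
\begin{proof}[Sketch of proof]
The kernel $P_h$ preserves stochastic order, so it suffices to find $\mu^-$ with $\mu^-\st\mu^-P_h$, and similarly $\mu^+$. We write $\bE_{\mu P_h}f-\bE_\mu f$ as an integral of the gradient of a heat-smoothed $f$ against an explicit vector field. For $\mu\propto e^{-V-hH}$, suitably truncated, each coordinate of this field is $O(h^2)$. A tilt of the same size then makes all coordinates nonnegative. See Appendix \ref{app:compare}.
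\end{proof}
The second bound in \eqref{eq:U} is essential. The effect we want to identify has size $h$ per coordinate, so an error of order $h$ would not determine even its sign.

\subsection{Selection of phases}
Index the coordinates by $(\bZ/L\bZ)^n\times\{1,\dots,p\}$, so that $d=pL^n$.

\begin{assumption}\label{as:lattice}
The potential $V=V_L$ is the sum of all translates of a fixed smooth function of finitely many coordinates with bounded Hessian. For all large $L$, Assumption \ref{as:V} holds with a translation-invariant graph and with constants independent of $L$.
\end{assumption}

A \emph{phase} is a translation-invariant law on $\bR^{\bZ^n\times\{1,\dots,p\}}$ that has finite fourth moments and satisfies the Dobrushin--Lanford--Ruelle (DLR) equations. That is, the conditional density of any finite set of coordinates, given the rest, is proportional to $e^{-V}$, where only the terms involving that set are kept. Let $\cG$ be the set of phases. With sums over the $p$ coordinates at the origin, define
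\[
\sfm(\nu)=\frac1p\sum_i\bE_\nu x_i,\qquad
\sfK(\nu)=\frac1p\sum_i\bE_\nu\partial_i^2V,\qquad
\sfF_s(\nu)=\frac14\sfK(\nu)-s\,\sfm(\nu).
\]
Let $\pi^b$ and $\pi_h^b$ be the target and the stationary law of \eqref{eq:ula} for the potential $V-b\sum_ix_i$. Convergence of laws means weak convergence of all finite-dimensional marginals.

\begin{theorem}\label{thm:select}
Let Assumption \ref{as:lattice} hold. For each $s\in\bR$, the functional $\sfF_s$ attains its minimum on $\cG$. Let
\[
h\to0,\qquad hL\to\infty,\qquad b/h\to s.
\]
Then the laws $\pi_h^b$ are tight. If all minimizers of $\sfF_s$ have the same magnetization, which is true for all but countably many $s$, then every limit point of $\pi_h^b$ is a phase that minimizes $\sfF_s$. In particular, if $\sfK$ has a unique minimizer on $\cG$, then $\pi_h$ converges to it.
\end{theorem}
\begin{proof}[Sketch of proof]
In every phase, integration by parts shows that the mean of $H$ per coordinate is $\sfK/4$. The measures $\mu^\pm$ therefore penalize a phase $\nu$ by $hd\,\sfF_s(\nu)+o(hd)$. Under $\pi$, any phase can be imposed at an entropy cost $O(L^{n-1})=o(hd)$. So the limit points of both $\mu^+$ and $\mu^-$ are minimizers, and $\pi_h^b$ is squeezed between them. See Appendix \ref{app:select}.
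\end{proof}

At an ordinary first-order transition, all joint limits of $h$ and $L$ can be described.

\begin{assumption}\label{as:two}
The set $\cG$ consists of the mixtures of two ergodic phases $\nu_\pm$ with $\sfm(\nu_+)>\sfm(\nu_-)$. Moreover $\pi=q_L\pi_++(1-q_L)\pi_-$, where $\pi_\pm$ are translation-invariant laws with $\pi_\pm\to\nu_\pm$ and $q_L\to q\in(0,1)$ as $L\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:two}
Let Assumptions \ref{as:lattice} and \ref{as:two} hold. Write $\sfm_\pm=\sfm(\nu_\pm)$ and
\[
s_*=\frac{\sfK(\nu_+)-\sfK(\nu_-)}{4(\sfm_+-\sfm_-)}.
\]
Let $L\to\infty$, $h\to0$, $b/h\to s\in\bR$ and $hd\to\tau\in[0,\infty]$, with $s\ne s_*$ if $\tau=\infty$. Then $\pi_h^b\to q'\nu_++(1-q')\nu_-$, where $q'\in[0,1]$ is given by
\[
\frac{q'}{1-q'}=\frac q{1-q}\exp\big(\tau(\sfm_+-\sfm_-)(s-s_*)\big).
\]
The same statement holds for the target $\pi^b$, with $s_*$ replaced by $0$.
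\end{theorem}

\begin{remark}
The scale $1/d$ is the worst possible under Assumption \ref{as:V}. If $hd\le1$, then \eqref{eq:expmom} below shows that $\mu^\pm$ are within $Chd$ of $\pi$ in total variation. Hence $|\pi_h(A)-\pi(A)|\le Chd$ for every increasing event $A$.
\end{remark}

\section{A Solvable Example: Critical Exponent and Localization}\label{sec:example}
Let $\Gamma$ be a finite simple graph with degrees between $1$ and $4$. Place a variable $x_e$ on each edge and a field $b_v$ on each vertex, and set
\begin{equation}\label{eq:model}
V(x)=\sum_eW(x_e)-\sum_v\log\cosh\Big(b_v+\sum_{e\ni v}(x_e-a)\Big),\quad
W(t)=\frac{\alpha_0t^2}2+\log(1+e^{\lambda t}).
\end{equation}
The well $W$ is strongly convex and is steeper on one side than on the other. We allow $b_v=+\infty$, in which case the $\log\cosh$ term is replaced by $\sum_{e\ni v}(x_e-a)$. Since $\partial_eV=\alpha_0x_e+O(1)$ and $\log\cosh$ is convex, Assumption \ref{as:V} holds on the line graph of $\Gamma$, with constants depending only on $(\alpha_0,\lambda)$.

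Let $\mathbb I_b\propto\exp(J\sum_{uv\in E(\Gamma)}\sigma_u\sigma_v+\sum_vb_v\sigma_v)$ be the Ising measure on $\Gamma$, with expectation $\langle\cdot\rangle_b$. An infinite field freezes the spin at $+1$. For $e=uv$, put $\sigma_e=\sigma_u+\sigma_v$ and
\[
R_e(t)=\langle\sigma_e\rangle_b-\langle\sigma_e\rangle_{b-t},
\]
where $b-t$ lowers every field by $t$. Let $\bias_e$ be the $W_1$ distance between the laws of $x_e$ under $\pi_h$ and $\pi$. The next theorem says that discretization acts on this model like a uniform magnetic field of order $-h$.

\begin{theorem}\label{thm:ising}
For every $J>0$ there are parameters $\alpha_0,\lambda>0$, $a\in\bR$ and constants $c,C,C_1,h_0$, all depending only on $J$, such that for every $\Gamma$, $b$, $e$ and $h\le h_0$,
\[
cR_e(h)-Ch\ \le\ \bE_\pi x_e-\bE_{\pi_h}x_e\ \le\ \bias_e\ \le\ CR_e(C_1h)+Ch.
\]
\end{theorem}
\begin{proof}[Sketch of proof]
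The target is a mixture of product measures indexed by Ising spins. A plus spin pushes the adjacent variables toward the steep side of $W$, which raises the mean of $H$. Under $\mu^\pm$, the spins can therefore be compared with Ising models in lower fields. See Appendix \ref{app:ising}.
\end{proof}

From now on we use these parameters, and $\Gamma=(\bZ/L\bZ)^2$ with $L$ even, so that $d=2L^2$. Let $J_c=\frac12\log(1+\sqrt2)$. Constants may depend on $J$, and $h\le h_0$.

\begin{theorem}\label{thm:rates}
Let $b=0$.
\begin{enumerate}
\item[(i)] If $J<J_c$, then $\limsup_{L\to\infty}\bias_e\le Ch$.
\item[(ii)] If $J=J_c$, then $ch^{1/15}\le\liminf_{L\to\infty}\bias_e\le\limsup_{L\to\infty}\bias_e\le Ch^{1/15}$.
\item[(iii)] If $J>J_c$, then $\bias_e\asymp\min\{1,hd\}$ for all $L\ge L_0(J)$. Moreover, Assumption \ref{as:two} holds with $q=\frac12$, and $s_*>0$.
\end{enumerate}
\end{theorem}
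The lower bounds also apply to the distance $W_{2,\ell^\infty}(\pi_h,\pi)$ of \cite{CCNW}, which dominates $\bias_e$.

\begin{proposition}[localization of bias]\label{prop:band}
Let $J>J_c$ and $b_v=\beta(v/L)$, with $\beta$ continuous on $(\bR/\bZ)^2$. Let $e=e_L$ have an endpoint $v_L$ with $v_L/L\to z$. Then
\[
\liminf_{L\to\infty}\bias_e\ge c\quad\text{if }0<\beta(z)<h,\qquad
\limsup_{L\to\infty}\bias_e\le Ch\quad\text{if }\beta(z)\notin[0,C_1h].
\]
\end{proposition}
Take, for example, $\beta(z)=\sin(2\pi z_1)$. The bias is then of order one on bands containing a fraction $\asymp h$ of the coordinates, and it is $O(h)$ outside bands of comparable width. Summing over coordinates gives $W_2(\pi_h,\pi)\ge c\sqrt{hd}$ for large $L$. So the log-concave rate $h\sqrt d$ fails here, although $V$ is local and has bounded derivatives of every order at least two.

One might suspect that these errors appear only after a mixing time that diverges with $d$. This is not so.

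\begin{proposition}\label{prop:time}
Let $J>J_c$ and $b=0$, and start \eqref{eq:ula} from an exact sample $X_0\sim\pi$. There are $k_0,L_1$ depending only on $(J,h)$ such that $\bE(X_{kh})_e\le\bE_\pi x_e-c$ for all $k\ge k_0$ and $L\ge L_1$.
\end{proposition}

\section{Conclusions}\label{sec:concl}
Locality and smoothness of the interactions do not by themselves delocalize the bias. For sparse ferromagnets, the step size acts as a thermodynamic field coupled to $\Delta V/4$. At a first-order transition it selects the flattest phase and moves the transition by the amount \eqref{eq:cc}. At a critical point it can reduce the order of accuracy from $1$ to $1/15$. The right side of \eqref{eq:cc} involves only averages within each phase, so it can be estimated without observing a transition between them.

Our arguments need ferromagnetic interactions and a bounded Hessian. The selection rule makes sense without ferromagnetism, but we have not proved it in that generality. The exponent $1/15$ is established for the family \eqref{eq:model}, and not for every model in its universality class. We also give no quantitative bound on $k_0$ in Proposition \ref{prop:time}. Finally, it would be useful to find the analogue of $\sfK$ for the second-order kinetic integrators used in molecular dynamics.

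\appendix
\section{Proof of the Comparison Bound}\label{app:compare}
\subsection{Moments and ergodicity}
Assumption \ref{as:V}(a) gives $|\partial_iV|\le C\Lambda_i$ and $|\nabla V|^2\le C(d+|x|^2)$. Integrating (b) with $l=1$ along rays outside the ball of radius $\sqrt d$ then gives
\begin{equation}\label{eq:quad}
c|x|^2-Cd\le V(x)-V(0)\le C(d+|x|^2).
\end{equation}
For $h\le h_0$ we also have $P_h|x|^2\le(1-\alpha h)|x|^2+Chd$. The transition density is positive and continuous. Hence $\pi_h$ exists and is unique, and for fixed $d$ the chain is geometrically ergodic with weight $1+|x|^2$ \cite[Chapters 15--16]{MT}.

\begin{lemma}\label{lem:mom}
Let $U$ be smooth with $|\partial_iU|\le\varepsilon\Lambda_i$ for all $i$, where $\varepsilon\le\varepsilon_0(\alpha,M,D)$. Then $\mu\propto e^{-V-U}$ has Gaussian tails, $\bE_\mu\sum_ix_i^4\le Cd$, and
\begin{equation}\label{eq:expmom}
\bE_\pi\exp(2|U-U(0)|)\le e^{C\varepsilon d}.
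\end{equation}
\end{lemma}
\begin{proof}
Since $w$ is symmetric with row sums at most $2$, we have $|U-U(0)|\le C\varepsilon(d+|x|^2)$ and $\sum_i|x_i|^3\Lambda_i\le C(d+\sum_ix_i^4)$. The first bound and \eqref{eq:quad} give the tails. Integration by parts and (b) with $l=3$ give
\[
3\,\bE_\mu\sum_ix_i^2=\bE_\mu\sum_ix_i^3\partial_i(V+U)\ge(\alpha-C\varepsilon)\bE_\mu\sum_ix_i^4-Cd,
\]
which bounds the fourth moments. Finally, \eqref{eq:quad} implies $\bE_\pi e^{c'|x|^2}\le e^{Cd}$ for some $c'>0$. Jensen's inequality for the power $2C\varepsilon/c'\le1$ then yields \eqref{eq:expmom}.
\end{proof}

\subsection{The two potentials}
For a positive vector $y$, we write $u=O(y)$ if $|u_i|\le Cy_i$ for all $i$. Call $y$ \emph{slow} if $y_j\le4D^2y_i$ whenever $j\in\sfN(i)$. Assume $h\le1$. Let $\varphi(t)=\sqrt{1+t^2}-1$ and
\[
\eta_i=\min\{h\Lambda_i,1\}\in[h,1],\qquad
\gamma_i=h^2+\sum_jw_{ij}\varphi(hx_j).
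\]
The vectors $\mathbf 1,\Lambda,\eta,\gamma$ are slow. The function $\varphi$ is even and convex, and satisfies $\varphi(2t)\le4\varphi(t)$. Also
\begin{equation}\label{eq:phi}
\tfrac13\min\{t^2,|t|\}\le\varphi(t)\le\min\{t^2,|t|\},\qquad
\varphi(t+t')\le2\varphi(t)+2\varphi(t').
\end{equation}
By \eqref{eq:phi} and Jensen's inequality, $h\Lambda_i\eta_i\le3\varphi(h\Lambda_i)\le C\gamma_i$. Therefore
\begin{equation}\label{eq:gamma}
\max\{h\eta_i,\,h^2\Lambda_i\}\le h\Lambda_i\eta_i\le C\gamma_i,\qquad
\gamma_i\le\min\Big\{h\Lambda_i,\ h^2\sum_jw_{ij}(1+x_j^2)\Big\}.
\end{equation}

\emph{Truncation.} Let $A=\nabla^2V$ and $\tilde H=\frac12\Delta V-\frac1{2h^2}\sum_j\varphi(h\partial_jV)$. Then
\[
\nabla H=\tfrac12\nabla\Delta V-\tfrac12A\nabla V,\qquad
\nabla\tilde H=\tfrac12\nabla\Delta V-\tfrac12Ag,\qquad
g_j=\frac{\partial_jV}{\sqrt{1+h^2(\partial_jV)^2}}.
\]
We have $|g_j|\le C\eta_j/h$ and $|g_j-\partial_jV|\le C\Lambda_j\eta_j$, and the first and second partial derivatives of $g_j$ are $O(1)$. It follows that
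\begin{equation}\label{eq:trunc}
h\nabla(\tilde H-H)=O(\gamma).
\end{equation}
It also follows that every partial derivative of $\tilde H$ of order $1$, $2$ or $3$ that contains $\partial_i$ is $O(\eta_i/h)$. Such a derivative vanishes unless its other indices are within distance $2$ of $i$.

\emph{Tilt.} Let $\Theta(t)=\int_0^t\varphi$ and $\Psi=h^2\sum_ix_i+h^{-1}\sum_{i,j}w_{ij}\Theta(h(x_i+x_j))$. Then
\begin{equation}\label{eq:Psi}
\partial_i\Psi=h^2+2\sum_jw_{ij}\varphi(h(x_i+x_j))\asymp\gamma_i.
\end{equation}
The upper bound follows from \eqref{eq:phi}. For the lower bound, use $\varphi(hx_j)\le2\varphi(h(x_i+x_j))+2\varphi(2hx_i)$ and note that $\varphi(2hx_i)$ is the term $j=i$ of the sum.

For a constant $K_0$ to be chosen, set
\[
U^\pm=h\tilde H\mp K_0\Psi.
\]
These functions have the stated invariance, and \eqref{eq:U} follows from $h\nabla\tilde H=O(\eta)$ and \eqref{eq:gamma}--\eqref{eq:Psi}.

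\subsection{One step of the algorithm}
\begin{proof}[Proof of Theorem \ref{thm:compare}]
For $0\le t\le h$, define
\[
F_t(x)=x-t\nabla V(x)-t(h-t)\nabla\tilde H(x).
\]
Thus $F_0$ is the identity and $F_h$ is the gradient step. The Jacobian of $F_t$ is $I-Q$, where $Q=tA+E$ and $E=t(h-t)\nabla^2\tilde H$. The entries $E_{ik}$ and $\partial_jE_{ik}$ are $O(h\eta_i)$. The entries $Q_{ik}$ and $\partial_jQ_{ik}$ are $O(h)$. All of them vanish unless $j,k$ are within distance $2$ of $i$.

For a slow vector $y$, the matrix $Q$ therefore has operator norm $O(h)$ for the norm $\max_i|u_i|/y_i$. For small $h$, the symmetric matrix $S=(I-Q)^{-1}$ exists, and by the Neumann series
\begin{equation}\label{eq:S}
u=O(y)\quad\Longrightarrow\quad Qu=O(hy),\quad Su=u+O(hy).
\end{equation}

\emph{Step 1: the residual.} Put $(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}$. For a potential $\Phi$, let
\[
\mathsf r_t[\Phi]=S\nabla\Phi-\operatorname{div}S+\partial_tF_t.
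\]
We claim that $\mathsf r_t[\Phi_0]=O(\gamma)$ for $\Phi_0=V+h\tilde H$. We have $\nabla\Phi_0=O(\Lambda)$ and $S=I+tA+E+Q^2S$. By \eqref{eq:gamma} and \eqref{eq:S}, each of $thA\nabla\tilde H$, $E\nabla\Phi_0$ and $Q^2S\nabla\Phi_0$ is $O(\gamma)$. Hence
\[
S\nabla\Phi_0=\nabla V+h\nabla\tilde H+tA\nabla V+O(\gamma).
\]
Next, $(\operatorname{div}S)_i=\sum_kS_{ik}\sum_{j,l}(\partial_jQ_{kl})S_{lj}$. The inner sum has boundedly many nonzero terms, and the entries of $S-I$ are $O(h)$. So the inner sum is $(\operatorname{div}Q)_k+O(h^2)=O(h)$. By \eqref{eq:S},
\[
\operatorname{div}S=\operatorname{div}Q+O(h^2\mathbf 1)=t\nabla\Delta V+O(\gamma).
\]
Finally, $\partial_tF_t=-\nabla V-(h-2t)\nabla\tilde H$. Combining the three terms and using \eqref{eq:trunc},
\[
\mathsf r_t[\Phi_0]=2t\nabla\tilde H+tA\nabla V-t\nabla\Delta V+O(\gamma)=2t\nabla(\tilde H-H)+O(\gamma)=O(\gamma).
\]
By \eqref{eq:Psi} and \eqref{eq:S}, $S\nabla\Psi\ge c\gamma$ for small $h$. None of these constants depends on $K_0$. We can therefore fix $K_0$ so that, for all $x$ and $t$,
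\begin{equation}\label{eq:sign}
\mathsf r_t[V+U^-]\ge0\ge\mathsf r_t[V+U^+].
\end{equation}
We then decrease $h_0$ so that Lemma \ref{lem:mom} applies to $U^\pm$.

\emph{Step 2: interpolation.} Let $f$ be increasing, smooth and bounded, with bounded derivatives. Put $u_t(x)=\bE f(x+\sqrt{2t}\,\xi)$ with $\xi\sim\mathcal N(0,I)$. Then $\partial_tu_t=\Delta u_t$, $\nabla u_t\ge0$ and $P_hf=u_h\circ F_h$. By the chain rule,
\[
(\Delta u_t)\circ F_t=\sum_{i,j}S_{ij}\,\partial_j\big[(\partial_iu_t)\circ F_t\big].
\]
We differentiate $\int u_t\circ F_t\,\dd\mu^\pm$ in $t$ and integrate by parts in $x$, which the Gaussian tails justify. This gives
\[
\int(P_hf-f)\,\dd\mu^\pm=\int_0^h\!\!\int(\nabla u_t)\circ F_t\cdot\mathsf r_t[V+U^\pm]\,\dd\mu^\pm\,\dd t.
\]
By \eqref{eq:sign}, this is nonnegative for $\mu^-$ and nonpositive for $\mu^+$. All the measures involved have densities, so mollification extends these inequalities to bounded increasing Borel $f$. Thus $\mu^-\st\mu^-P_h$ and $\mu^+P_h\st\mu^+$.

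\emph{Step 3: iteration.} For $h\le1/M$, the matrix $I-hA$ has nonnegative entries by Assumption \ref{as:V}(c). So $P_h$ maps increasing functions to increasing functions. It follows that $\mu^-\st\mu^-P_h^k$ and $\mu^+P_h^k\st\mu^+$ for every $k$. Both $\mu^\pm P_h^k$ converge to $\pi_h$ in total variation, which proves the theorem.
\end{proof}

\section{Proofs for the Selection of Phases}\label{app:select}
Apply Theorem \ref{thm:compare} to $V-b\sum_ix_i$, which satisfies Assumption \ref{as:V} uniformly in $|b|\le1$. The field changes $\nabla H$ by $O(|b|\mathbf 1)$. Let $\mu$ be either of the two comparison measures, and write $\mu\propto e^{-U}\pi$, where $\pi$ is the target at zero field. Since $b/h\to s$, we have $|\partial_iU|\le Ch\Lambda_i$. Normalize $U(0)=hH(0)=O(hd)$. Integrating \eqref{eq:U} along rays gives, uniformly in $x$,
\begin{equation}\label{eq:Uexp}
|U-hH_s|\le o(h)\Big(d+\sum_i|x_i|^3\Big),\qquad H_s:=H-s\sum_ix_i.
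\end{equation}
The laws $\mu$ and $\pi$ are translation invariant, so by Lemma \ref{lem:mom} each coordinate has a bounded fourth moment under them. By stochastic comparison the same holds under $\pi_h^b$. This gives tightness. It also gives uniform integrability of local functions of quadratic growth.

\begin{lemma}\label{lem:var}
Let $L\to\infty$, $h\to0$, $b/h\to s$, and suppose $\mu\to\bar\nu$. Then $\bar\nu\in\cG$ and $d^{-1}\bE_\mu H_s\to\sfF_s(\bar\nu)$. If laws $\rho_L$ satisfy $\KL(\rho_L\|\pi)=o(hd)$ and $\bE_{\rho_L}\sum_i|x_i|^3=O(d)$, then
\[
\sfF_s(\bar\nu)\le\liminf d^{-1}\bE_{\rho_L}H_s.
\]
\end{lemma}
\begin{proof}
Let $f$ be a smooth compactly supported function of finitely many coordinates. Then $\bE_\mu[\partial_if-f\partial_iV]=\bE_\mu[f\partial_iU]=O(h)$, so $\bE_{\bar\nu}[\partial_if-f\partial_iV]=0$. Test this with products of a function of a finite set of coordinates and a function of other coordinates. We find that almost every conditional law $\rho$ of that finite set satisfies $\nabla(e^V\rho)=0$ in the sense of distributions. These are the DLR equations. Fourth moments are finite by Fatou's lemma, so $\bar\nu\in\cG$.

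In any phase $\nu$, integration by parts in the conditional law of $x_i$ gives $\bE_\nu(\partial_iV)^2=\bE_\nu\partial_i^2V$. Hence
\begin{equation}\label{eq:quarter}
\bE_\nu\big[\tfrac12\partial_i^2V-\tfrac14(\partial_iV)^2\big]=\tfrac14\bE_\nu\partial_i^2V.
\end{equation}
With translation invariance and uniform integrability, this proves $d^{-1}\bE_\mu H_s\to\sfF_s(\bar\nu)$.

Finally, $\mu$ minimizes $\rho\mapsto\KL(\rho\|\pi)+\bE_\rho U$. Therefore $\bE_\mu U\le\KL(\rho_L\|\pi)+\bE_{\rho_L}U$. Divide by $hd$ and use \eqref{eq:Uexp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Fix $\nu\in\cG$. Let $\rho_L$ be its marginal on the box $\{0,\dots,L-1\}^n$, identified with the torus. By the DLR equations, $\rho_L$ is the average over $\omega\sim\nu$ of the Gibbs laws $\rho^\omega$ in the box with boundary condition $\omega$. We have $\rho^\omega\propto e^{-T_\omega}\pi$, where $T_\omega$ is the sum of the terms of $V$ that cross the boundary of the box, minus those that wrap around the torus. There are $O(L^{n-1})$ such terms, each local and of quadratic growth. Also
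\[
\KL(\rho^\omega\|\pi)\le\KL(\rho^\omega\|\pi)+\KL(\pi\|\rho^\omega)=\bE_\pi T_\omega-\bE_{\rho^\omega}T_\omega.
\]
Average over $\omega$, and use convexity of relative entropy and the second moments of $\nu$ and $\pi$. This gives $\KL(\rho_L\|\pi)\le C_\nu L^{n-1}$, which is $o(hd)$ because $hL\to\infty$. Only $O(L^{n-1})$ terms of $H_s$ are affected by the boundary, so $d^{-1}\bE_{\rho_L}H_s\to\sfF_s(\nu)$ by \eqref{eq:quarter}.

By Lemma \ref{lem:var}, every limit point of $\mu^+$ or $\mu^-$ minimizes $\sfF_s$ on $\cG$. In particular, minimizers exist for every $s$.

Let $\nu'$ be a limit point of $\pi_h^b$. Along a further subsequence, $\mu^-\to\underline\nu$ and $\mu^+\to\overline\nu$. Then $\underline\nu\st\nu'\st\overline\nu$ on every finite set of coordinates. If $\sfm(\underline\nu)=\sfm(\overline\nu)$, all coordinates have the same means under $\underline\nu$ and $\overline\nu$. A monotone coupling of their finite-dimensional marginals is then supported on the diagonal. So $\underline\nu=\nu'=\overline\nu$.

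The function $s\mapsto\min_\cG\sfF_s$ is finite and concave, and $-\sfm(\nu)$ is a supergradient at $s$ for each minimizer $\nu$. All minimizers therefore have the same magnetization wherever this function is differentiable. This excludes only countably many $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For large $L$ we have $\pi_\pm\le C\pi$. So $\pi_\pm$ have bounded fourth moments and $\KL(\pi_\pm\|\pi)=O(1)$. We first show that
\begin{equation}\label{eq:erg}
\bE_{\pi_\pm}\big|d^{-1}H_s-\sfF_s(\nu_\pm)\big|\to0.
\end{equation}
The function $d^{-1}H_s$ is the average of all translates of a local function. By translation invariance and the triangle inequality, the left side of \eqref{eq:erg} can only increase if we average over a box of fixed side $\ell$ instead. Let $L\to\infty$, and then let $\ell\to\infty$ using the $L^1$ ergodic theorem for $\nu_\pm$ and \eqref{eq:quarter}. This proves \eqref{eq:erg}. Note also that
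\[
\sfF_s(\nu_+)-\sfF_s(\nu_-)=(\sfm_+-\sfm_-)(s_*-s).
\]

Suppose $\tau=\infty$. Lemma \ref{lem:var} with $\rho_L=\pi_\pm$ shows that each limit point $\bar\nu$ of $\mu$ is a phase with $\sfF_s(\bar\nu)\le\min_\pm\sfF_s(\nu_\pm)$. Since $\sfF_s$ is affine, $\bar\nu=\nu_+$ if $s>s_*$ and $\bar\nu=\nu_-$ if $s<s_*$.

Suppose $\tau<\infty$. By \eqref{eq:Uexp} and \eqref{eq:erg}, $\bE_{\pi_\pm}|U-\tau\sfF_s(\nu_\pm)|\to0$. By \eqref{eq:expmom}, $\bE_{\pi_\pm}e^{2|U|}$ is bounded. Hence $\bE_{\pi_\pm}|e^{-U}-e^{-\tau\sfF_s(\nu_\pm)}|\to0$. So $\mu\propto e^{-U}\pi$ converges to the mixture of $\nu_+$ and $\nu_-$ with weights proportional to $qe^{-\tau\sfF_s(\nu_+)}$ and $(1-q)e^{-\tau\sfF_s(\nu_-)}$.

In both cases $\mu^+$ and $\mu^-$ have the stated limit, and therefore so does $\pi_h^b$. For the target $\pi^b$, repeat the argument with $U=-b\sum_ix_i$, replacing $H$ and $\sfK$ by zero.
\end{proof}

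\section{Proofs for the Solvable Example}\label{app:ising}
\subsection{Reduction to an Ising model in a field}
\begin{proof}[Proof of Theorem \ref{thm:ising}]
\emph{Step 1: hidden spins and parameters.} For $r\in\{-2,0,2\}$, let $z(r)=\int e^{rt-W(t)}\dd t$ and $\rho_r(\dd t)=e^{rt-W(t)}\dd t/z(r)$. Put $\mathbb P_\sigma=\bigotimes_e\rho_{\sigma_e}$. Expanding each $\cosh$ in \eqref{eq:model} as a sum over a spin shows that $\pi$ is a mixture of the $\mathbb P_\sigma$, with weights proportional to $e^{\sum_vb_v\sigma_v}\prod_ez(\sigma_e)e^{-a\sigma_e}$. These weights are $\mathbb I_b(\sigma)$ provided that
\begin{equation}\label{eq:param}
a=\frac14\log\frac{z(2)}{z(-2)},\qquad J=\frac14\log\frac{z(2)z(-2)}{z(0)^2}.
\end{equation}
As $\lambda\to\infty$, $z(r)\to z_\infty(r)=\int_{-\infty}^0e^{rt-\alpha_0t^2/2}\dd t$, locally uniformly in $\alpha_0>0$. With $z_\infty$ in place of $z$, the last expression in \eqref{eq:param} tends to $\infty$ as $\alpha_0\to0$ and to $0$ as $\alpha_0\to\infty$. By the intermediate value theorem, \eqref{eq:param} can be solved for all large $\lambda$, with $\alpha_0$ in a compact subset of $(0,\infty)$ that depends only on $J$.

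Let $\kappa(r)=\int W''\dd\rho_r$ and $\psi(u)=1/(1+e^{-u})$. We have $W''(t)=\alpha_0+\lambda^2\psi'(\lambda t)$ and $e^{-W(t)}=e^{-\alpha_0t^2/2}(1-\psi(\lambda t))$. Since $\int\psi'(1-\psi)=\frac12$, the substitution $u=\lambda t$ gives
\[
\kappa(r)=\frac{\lambda}{2z_\infty(r)}+o(\lambda),
\]
uniformly on that compact set. The function $z_\infty$ is strictly decreasing in $r$. We may therefore fix $\lambda$, and with it $\alpha_0$ and $a$, so that
\begin{equation}\label{eq:gap}
\kappa(2)-\kappa(0)\ge272,\qquad\kappa(0)-\kappa(-2)\ge272.
\end{equation}
From here on, constants depend only on $J$.

\emph{Step 2: the mean of $H$ given the spins.} Write $\partial_eV=W'(x_e)-y_e$, where $y_e\in[-2,2]$ is the sum of the two hyperbolic tangents at the endpoints of $e$. Under $\mathbb P_\sigma$, the function $\zeta_e=W'(x_e)-\sigma_e$ satisfies $\bE[\zeta_ef]=\bE\,\partial_ef$. Hence
\[
\bE(\partial_eV)^2=\kappa(\sigma_e)-2\bE\,\partial_ey_e+\bE(\sigma_e-y_e)^2,\qquad
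\bE\,\partial_e^2V=\kappa(\sigma_e)-\bE\,\partial_ey_e,
\]
and so
\[
\mathcal H(\sigma):=\bE_{\mathbb P_\sigma}H=\frac14\sum_e\Big(\kappa(\sigma_e)-\bE_{\mathbb P_\sigma}(\sigma_e-y_e)^2\Big).
\]
Let $\sigma^+$ and $\sigma^-$ differ only at one unfrozen vertex $v$, where $\sigma_v^\pm=\pm1$. The last expectation lies in $[0,16]$, and it differs between $\sigma^+$ and $\sigma^-$ for at most $16$ edges. By \eqref{eq:gap},
\begin{equation}\label{eq:incr}
4=\tfrac14(272-256)\le\mathcal H(\sigma^+)-\mathcal H(\sigma^-)\le C.
\end{equation}

\emph{Step 3: tilted product measures.} Let $U$ be either of $U^\pm$, and let $\mu\propto e^{-U}\pi$. Define
\[
Z(\sigma)=\bE_{\mathbb P_\sigma}e^{-U},\qquad
\tilde{\mathbb P}_\sigma=e^{-U}\mathbb P_\sigma/Z(\sigma),\qquad
\mathbb Q\propto Z\,\mathbb I_b,
\]
so that $\mu=\sum_\sigma\mathbb Q(\sigma)\tilde{\mathbb P}_\sigma$. For small $h$, the law $\tilde{\mathbb P}_\sigma$ has Gaussian tails. Write $\tilde\bE$ for its expectation and $m_4=\max_e\tilde\bE x_e^4$. By integration by parts and \eqref{eq:U},
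\[
3\tilde\bE x_e^2=\tilde\bE[x_e^3(\zeta_e+\partial_eU)]\ge\alpha_0\tilde\bE x_e^4-C\tilde\bE|x_e|^3-Ch(1+m_4).
\]
Choosing the maximizing edge shows that $m_4\le C$.

For a set $\cE$ of edges, consider the density of the $\cE$-marginal of $\tilde{\mathbb P}_\sigma$ relative to that of $\mathbb P_\sigma$. Its logarithmic gradient is $-\tilde\bE[\nabla_\cE U\mid x_\cE]$, so the relative Fisher information is at most $C|\cE|h^2$. The reference marginal is $\alpha_0$-strongly log-concave. By the log-Sobolev and Talagrand inequalities \cite{BGL}, $W_2^2$ is at most $\alpha_0^{-2}$ times the relative Fisher information. Thus
\begin{equation}\label{eq:local}
W_2(\tilde{\mathbb P}_\sigma^\cE,\mathbb P_\sigma^\cE)\le C\sqrt{|\cE|}\,h.
\end{equation}

\emph{Step 4: the effective field.} Let $\sigma^\pm$ be as in Step 2. The product laws $\mathbb P_{\sigma^\pm}$ differ only on the edges at $v$. Take independent $x^+,x^-,x'$ with $(x^\pm,x')\sim\mathbb P_{\sigma^\pm}$, where $x^\pm$ are the variables on these edges. For a function $f$, write $\delta f=f(x^+,x')-f(x^-,x')$. Let $\bE^\pm$ be expectation under the joint law tilted by $e^{-U(x^\pm,x')}$. Then
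\[
\frac{Z(\sigma^+)}{Z(\sigma^-)}=\bE^-e^{-\delta U}=\frac1{\bE^+e^{\delta U}},
\]
and Jensen's inequality gives
\[
-\bE^-\delta U\le\log\frac{Z(\sigma^+)}{Z(\sigma^-)}\le-\bE^+\delta U.
\]
Under $\bE^\pm$, the pair $(x^\pm,x')$ has law $\tilde{\mathbb P}_{\sigma^\pm}$, and $x^\mp$ is independent with its original law. By \eqref{eq:U} and the moment bound, $\bE^\pm|\delta U-h\,\delta H|\le Ch^2$. The function $\delta H$ depends on boundedly many variables, and its gradient has linear growth. So \eqref{eq:local} gives $\bE^\pm\delta H=\mathcal H(\sigma^+)-\mathcal H(\sigma^-)+O(h)$. With \eqref{eq:incr}, we obtain for small $h$
\[
-2C_1h\le\log\frac{Z(\sigma^+)}{Z(\sigma^-)}\le-2h.
\]
The density $\dd\mathbb Q/\dd\mathbb I_{b-t}\propto Z(\sigma)e^{t\sum_v\sigma_v}$ is therefore decreasing for $t=h$ and increasing for $t=C_1h$. The FKG inequality \cite{FV} yields
\begin{equation}\label{eq:fkg}
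\mathbb I_{b-C_1h}\st\mathbb Q\st\mathbb I_{b-h}\st\mathbb I_b.
\end{equation}

\emph{Step 5: the marginal.} By \eqref{eq:local}, the law of $x_e$ under $\mu$ is within $Ch$ in $W_1$ of $\sum_\sigma\mathbb Q(\sigma)\rho_{\sigma_e}$. Let $\bar x(r)$ be the mean of $\rho_r$, which is strictly increasing in $r$. Theorem \ref{thm:compare} and \eqref{eq:fkg} give
\begin{equation}\label{eq:mean}
\bE_{\pi_h}x_e\le\bE_{\mu^+}x_e\le\langle\bar x(\sigma_e)\rangle_{b-h}+Ch.
\end{equation}
We have $\bE_\pi x_e=\langle\bar x(\sigma_e)\rangle_b$, and $\bar x(r)-cr$ is increasing on $\{-2,0,2\}$ for small $c$. This proves the lower bound.

In a monotone coupling of $\mathbb Q$ and $\mathbb I_b$, the two values of $\sigma_e$ differ with probability at most $R_e(C_1h)/2$, by \eqref{eq:fkg}. So the laws of $x_e$ under $\mu^\pm$ are within $CR_e(C_1h)+Ch$ in $W_1$ of its law under $\pi$. On the line, $W_1$ is the $L^1$ distance between distribution functions, and the distribution function under $\pi_h$ lies between those under $\mu^\pm$. This proves the upper bound.
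\end{proof}

\subsection{The square lattice}
We use the following known facts about the Ising model on $\bZ^2$.
\begin{enumerate}
\item[(I1)] In a constant field $t\ne0$ the Gibbs measure is unique. Its magnetization $m(t)$ is odd, increasing, and concave on $(0,\infty)$, and $m^*=m(0+)$ is positive exactly when $J>J_c$ \cite{FV}.
\item[(I2)] For $J\ne J_c$, the susceptibility of the plus state is finite \cite{ABF,DGR}. By the GHS inequality, $m$ is then Lipschitz on $(0,\infty)$.
\item[(I3)] For $J=J_c$, $m(t)\asymp t^{1/15}$ as $t\downarrow0$ \cite[Theorem 1.1]{CGN}.
\item[(I4)] For $J>J_c$ and zero field, every Gibbs measure is a mixture of the ergodic plus and minus states \cite{Aiz,Hig}. On the torus, $\cM=\sum_v\sigma_v$ is nonzero with probability tending to one, and the law conditioned on $\cM\ge0$ converges to the plus state \cite[Theorem 1.4, in its version for boxes, and (2.1)]{GS}.
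\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
By symmetry, $R_e(t)=2m_L(t)$, where $m_L(t)$ is the magnetization on the torus in field $t$. For $t>0$, $m_L(t)\to m(t)$ by (I1). Parts (i) and (ii) now follow from Theorem \ref{thm:ising}, (I2) and (I3).

For (iii), write
\[
m_L(t)=\frac{\langle|\cM|\tanh(t|\cM|)\cosh(t\cM)\rangle_0}{L^2\langle\cosh(t\cM)\rangle_0}.
\]
This is at most $\tanh(tL^2)$. It is at least $L^{-2}\langle|\cM|\tanh(t|\cM|)\rangle_0$, because increasing functions of $|\cM|$ are positively correlated. By (I4), $\langle|\cM|\rangle_0\ge m^*L^2/2$ for large $L$. So $|\cM|\ge m^*L^2/4$ with probability at least $m^*/4$. Thus $m_L(t)\asymp\min\{1,tL^2\}$. For small $h_0$ and large $L_0$, the terms $Ch$ in Theorem \ref{thm:ising} can be absorbed, and
\begin{equation}\label{eq:low}
\bias_e\asymp\bE_\pi x_e-\bE_{\pi_h}x_e\asymp\min\{1,hd\}.
\end{equation}

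It remains to check Assumption \ref{as:two}. Given a sample $x$ from a phase, draw independent spins with probabilities proportional to $\exp(\sigma_v\sum_{e\ni v}(x_e-a))$. The pair $(x,\sigma)$ satisfies the DLR equations of the joint model in Step 1. Hence $\sigma$ has an Ising Gibbs law, and the conditional law of $x$ is $\mathbb P_\sigma$. Conversely, each Ising Gibbs law gives a phase in this way.

By (I4), $\cG$ is therefore the set of mixtures of the images $\nu_\pm$ of the plus and minus states. These images are ergodic, being factors of the product of an ergodic field and an i.i.d.\ field. We have $\sfm_+>\sfm_-$ because $\bar x$ is strictly increasing. Conditioning on the sign of $\cM$, with ties broken by a fair coin, gives $\pi_\pm$ with $q_L=\frac12$.

Finally, apply Theorem \ref{thm:two} with $b=0$ and $h=1/d$. The means converge, so \eqref{eq:low} forces $q'<\frac12$. This means that $s_*>0$.
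\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:band}]
Seen from $v_L$, every limit point of $\mathbb I_{b-t}$ is a Gibbs measure in the constant field $\beta(z)-t$. By (I1), if $\beta(z)\notin\{0,t\}$, then
\[
R_e(t)\to2\big(m(\beta(z))-m(\beta(z)-t)\big).
\]
If $0<\beta(z)<h$, this limit is at least $4m^*$ for $t=h$. If $\beta(z)\notin[0,C_1h]$ and $t=C_1h$, both arguments of $m$ have the same sign, so the limit is $O(h)$ by (I2). Now apply Theorem \ref{thm:ising}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Let $\Gamma'$ be a box of side $\ell<L$ centered at an endpoint of $e$. Give its boundary vertices the field $+\infty$ and its other vertices the field $0$. Let $X'$ be the chain \eqref{eq:ula} for the model \eqref{eq:model} on $\Gamma'$, with the same initial values and noise as $X$ on the edges of $\Gamma'$.

Passing from $\Gamma$ to $\Gamma'$ replaces some hyperbolic tangents in the drift by $1$, which increases the drift. The update of $X'$ preserves order. By induction, $X_{kh}\le X'_{kh}$ on the edges of $\Gamma'$ for all $k$.

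By \eqref{eq:mean}, the stationary mean of $X'_e$ is at most $Ch$ plus the mean of $\bar x(\sigma_e)$ in the box with plus boundary condition and field $-h$. As $\ell\to\infty$, this Ising measure tends to the unique Gibbs measure in field $-h$, which is dominated by the zero-field minus state. We can thus fix $\ell=\ell(J,h)$ so that the stationary mean is at most $\sfm_-+Ch$.

The kernel of $X'$ does not depend on $L$, and $\bE|X_0'|^2$ is bounded uniformly in $L$. By geometric ergodicity, $\bE(X_{kh})_e\le\sfm_-+Ch$ for all $k\ge k_0(J,h)$. On the other hand, $\bE_\pi x_e\to(\sfm_++\sfm_-)/2$ as $L\to\infty$. For small $h_0$, the claim follows with $c=(\sfm_+-\sfm_-)/4$.
\end{proof}

\end{document}
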